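# One Tail Layer Is Enough: Exact Lipschitz Flows for Algebraic and Tame Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz map cannot turn a Gaussian into a heavy tailed distribution. The tail transform flow (TTF) of Hickling and Prangle avoids this barrier by following a Lipschitz body with one explicit coordinatewise layer. We ask which joint distributions this architecture represents exactly.

First we consider positive densities on $\mathbb R^d$ of algebraic type. These include all integrable products of real powers of positive polynomials, with optional Gaussian or logistic factors. Each of them is exactly a TTF whose body is a Lipschitz diffeomorphism of $\mathbb R^d$, for any fixed values of the tail parameters.

Second we consider bounded, locally Lipschitz, positive densities on a connected open set which are tame, meaning definable in an o-minimal structure. Allowing $d+1$ auxiliary variables, such a density is a TTF with a Lipschitz body if and only if it has a finite moment of some positive order. This follows from a converse to the barrier: such a density is a Lipschitz image of a Gaussian if and only if it is sub-Gaussian. Our Lipschitz constants are not explicit.

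**Keywords:** normalizing flows, heavy tails, Lipschitz transport, o-minimality

## 1 Introduction

A normalizing flow generates samples by applying an invertible map to a base variable, usually $Z\sim\mathcal N(0,I)$. If the map is Lipschitz then the samples have light tails. Hickling and Prangle (2024) therefore generate
$$X=R(T(Z)),$$
where the **body** $T$ is an ordinary flow and the **tail layer** $R$ is an explicit function applied to each coordinate. A Lipschitz body never handles heavy tailed values, and they report that this makes training easier.

Their theory shows that $R$ converts a univariate Gaussian tail into a power law. A joint distribution can have much more structure than its marginal tails. Its extremes can occur together, concentrate near thin curved ridges, or be separated by ever deeper valleys. A coordinatewise layer cannot change the copula, so all of this must come from the body. It is natural to suspect that the body must then be non-Lipschitz too.

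We show that for wide classes of targets this does not happen. Our contributions are:

- Every density of algebraic type (Definition 2) is exactly a TTF whose body is a Lipschitz diffeomorphism of $\mathbb R^d$ (Theorem 4).
- A tame model (Definition 3) is a Lipschitz image of a Gaussian, of possibly larger dimension, if and only if it is sub-Gaussian (Theorem 5).
- A tame model is a TTF with a Lipschitz body and auxiliary variables if and only if it has a finite moment of some positive order (Theorem 6).

The parameters of $R$ can be fixed before seeing the target.

Section 2 gives background and Section 3 states the results. Section 4 has examples and Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Related Work

#### 1.1.1 The Lipschitz Barrier

Call a random vector $Y$ **sub-Gaussian** if $\mathbb E\exp(a|Y|^2)<\infty$ for some $a>0$.

**Theorem 1** (Wiese et al., 2019; Jaini et al., 2020; Liang et al., 2022). *If $Z$ is a Gaussian vector and $F$ is Lipschitz, then $F(Z)$ is sub-Gaussian.*

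Valleys between modes are a second obstruction (Salmona et al., 2022). Tam et al. (2026) give gradient lower bounds for both obstructions, and propose reparametrizations to reduce them.

One response to the barrier is a heavy tailed base (Jaini et al., 2020). However, with independent inputs and a ReLU network the resulting angular measure has finitely many atoms (Lafon et al., 2023). The other response is to transform the target, as in TTF, in MCMC (Johnson and Geyer, 2012) and in flow matching (Pachebat, 2026).

Universality theorems, such as that of Iske and Schönlieb (2026), concern approximation. They allow the Lipschitz constant to diverge as the error tends to zero.

#### 1.1.2 Lipschitz Transport

Lipschitz maps from a Gaussian are known to exist for several classes of targets:

- strongly log-concave measures (Caffarelli, 2000);
- semi-log-concave measures of bounded support, and Gaussian mixtures with bounded means (Mikulincer and Shenfeld, 2023);
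- log-Lipschitz and log-Hölder perturbations of a Gaussian (Fathi et al., 2024; Stéphanovitch, 2026).

These results give explicit constants, which ours do not. They rely on global curvature or perturbation bounds. We need neither.

#### 1.1.3 Tame Geometry

Valette and Valette (2021) use tame geometry to prove Poincaré inequalities on bounded subanalytic domains. Watanabe (2009) applies resolution of singularities to Bayesian posteriors, and we apply it at infinity.

Our Lemma 12 builds on the parametrization theorem of Yomdin (1987) and Gromov (1987), in the o-minimal form of Pila and Wilkie (2006). The use of extremal sections in its proof comes from that work. What we add is control of the logarithm of the Jacobian.

## 2 Background

The letters $c,C$ denote positive constants which may depend on the target and change between lines. We write $A\asymp B$ for $cB\le A\le CB$. The standard Gaussian measure is $\gamma$, and $\phi,\Phi$ are its univariate density and distribution function.

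### 2.1 The Tail Layer

In each coordinate the TTF layer is
$$R(z)=\mu+\sigma\frac{s}{\lambda_s}\Big[\operatorname{erfc}(|z|/\sqrt2)^{-\lambda_s}-1\Big],\qquad s=\operatorname{sign}z,$$
with $\sigma,\lambda_+,\lambda_->0$. Throughout, the parameters are arbitrary and fixed, and may differ between coordinates.

Differentiating gives
$$R'(z)=(\sigma+\lambda_s|R(z)-\mu|)\,\frac{\phi(z)}{\Phi(-|z|)}.$$
So $R$ is a $C^1$ diffeomorphism with locally Lipschitz derivative. Since $\phi(z)/\Phi(-|z|)\asymp1+|z|$,
$$1+|R^{-1}(x)|\asymp\sqrt{\log(e+|x|)},\qquad (R^{-1})'(x)\asymp\frac1{(1+|x|)\sqrt{\log(e+|x|)}}.\tag{1}$$
In particular, $R^{-1}(X)$ is sub-Gaussian exactly when $\mathbb E|X|^\eta<\infty$ for some $\eta>0$.

### 2.2 Algebraic Densities

A **Nash function** on $\mathbb R^d$ is a real analytic function with a semialgebraic graph. Examples are polynomials, rational functions whose denominators have no real zeros, and square roots of positive polynomials.

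**Definition 2.** A probability density on $\mathbb R^d$ has **algebraic type** if it is a finite product
$$p(x)\propto e^{-Q(x)}\prod_kP_k(x)^{\alpha_k}\prod_lb_l(h_l(x)),$$
where:

1. $Q,P_k,h_l$ are Nash functions, $Q$ is bounded below, $P_k>0$ and $\alpha_k\in\mathbb R$;
2. each $b_l:\mathbb R\to(0,\infty)$ is smooth, with $|(\log b_l)'(t)|\le C/(1+t^2)$.

### 2.3 Tame Models

An **o-minimal structure** is a collection of subsets of the spaces $\mathbb R^n$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

The members of the structure, and the functions whose graphs are members, are called **definable**. Any such structure can be enlarged to make $\exp$ and $\operatorname{erfc}$ definable (Speissegger, 1999), and we assume this has been done. Finite formulas built from arithmetic, $\max$, $\exp$, $\log$ and $\operatorname{erfc}$ are then definable.

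We use the following facts (van den Dries, 1998).

- **Closure.** Infima, limits, derivatives and inverses of definable functions are definable.
- **Cell decomposition.** Definable sets split into finitely many cells on which given definable functions are $C^2$. An open cell has the form $\{(s,t):s\in B,\ a(s)<t<b(s)\}$, with $a,b$ of class $C^2$ or infinite. A definable subset of $\mathbb R\times\mathbb R^k$ with empty interior has null fibres over all but finitely many points of $\mathbb R$.
- **Uniform finiteness.** In a definable family of subsets of $\mathbb R$, the number of components is bounded.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Monotonicity.** A definable function of one variable is eventually $C^1$ and monotone.

**Definition 3.** A **tame model** of order $k$ is a random vector $f(U)\in\mathbb R^d$, where:

1. $U$ has a positive density $q$ on a connected open set $\Omega\subset\mathbb R^k$;
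2. $q$ and $f$ are locally Lipschitz on $\Omega$ and definable in a common o-minimal structure;
3. $\mathbb E[q(U)^\eta+|U|^\eta]<\infty$ for some $\eta>0$.

When $f$ is the identity we call it a **density model**.

## 3 Theory

### 3.1 Exact Flows for Algebraic Densities

**Theorem 4.** *Let $p$ be a density of algebraic type on $\mathbb R^d$. There is a Lipschitz $C^1$ diffeomorphism $T$ of $\mathbb R^d$ such that $R(T(Z))$ has density $p$ for $Z\sim\mathcal N(0,I_d)$.*

The proof is in Appendix B. Informally, resolution of singularities separates the ways of escaping to infinity into finitely many faces. Each face has a coordinate in which the target has a Gaussian tail. We build a vector field that dilates these coordinates at a common rate, and map the rays of the base space onto its trajectories.

### 3.2 A Converse to the Barrier

**Theorem 5.** *Let $Y$ be a tame model of order $k$. The following are equivalent.*

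1. *$Y$ is sub-Gaussian.*
2. *$Y$ has the law of a Lipschitz function of a finite dimensional Gaussian vector.*
3. *$Y$ has the law of $F(Z)$, with $F$ Lipschitz and $Z\sim\mathcal N(0,I_{2k+1})$.*

*For a density model, $F$ can be taken to be the last $d$ coordinates of an injective Lipschitz map $\mathbb R^{2d+1}\to\mathbb R^{2d+1}$.*

The injective map is an augmented flow (compare Huang et al., 2020). It has three layers: an autoregressive bijection, then $\tanh$ on $d$ coordinates, then an affine coupling.

The proof is in Appendices C and D. We slice the target by a level $N$ that measures both how extreme a point is and how irregular the model is near it. A bounded number of charts cover each slice, apart from exponentially small mass. Each family of charts is generated from its own cone in the base space. Adding a small amount of noise turns the missing mass into a Lipschitz error in the density ratio, and this error can be removed exactly.

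### 3.3 The Range of the Tail Layer

**Theorem 6.** *Let $X$ be a tame model of order $k$. Then $X$ has the law of $R(F(Z))$, for some Lipschitz $F$ and finite dimensional Gaussian $Z$, if and only if $\mathbb E|X|^\eta<\infty$ for some $\eta>0$. In that case $F$ and $Z$ can be taken as in Theorem 5, including its last assertion.*

Necessity holds for every $X$, by Theorem 1 and (1). Now take a bounded, definable, locally Lipschitz, positive density on a connected open set. If it has a finite moment then it is a density model. So it is representable exactly when it has a finite moment.

### 3.4 Universality

Exact representation gives approximation by finite networks with a Lipschitz constant that does not depend on the accuracy.

**Corollary 7.** *Let $X$ be a tame model of order $k$ with a Lebesgue density and a finite moment of some positive order. There is $L<\infty$ with the following property. For every $\varepsilon>0$ there is an $L$-Lipschitz affine coupling layer on $\mathbb R^{2k+1+d}$, with a finite ReLU conditioner, such that applying it to a standard Gaussian and then applying $R$ to the last $d$ outputs gives total variation error below $\varepsilon$.*

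## 4 Examples

**Dependent extremes.** Theorem 4 covers every nondegenerate multivariate Student distribution. It also covers the benchmark of Hickling and Prangle, in which $X_1,\dots,X_{d-1}$ are independent Student variables and $X_d$ is $X_{d-1}$ plus Gaussian noise.

**Posteriors.** Consider regression with polynomial predictors, Student or Gaussian errors of known scale, and Student or Gaussian priors. The posterior has algebraic type.

The same is true with a logistic likelihood. Put $m(h)=(\sqrt{1+h^2}-h)/2$, which is Nash and positive. Then $(1+e^{-h})^{-1}=e^{-m(h)}b(h)$, where
$$2(\log b)'(h)=\frac{h}{\sqrt{1+h^2}}-\tanh(h/2)=O(h^{-2}).$$

**Heavy tailed bases.** Take any finite network built from affine maps, products, ReLU, $\tanh$, softplus and $\exp$, with a Student base. Its output is a tame model. If the output has a finite moment, Theorem 6 reproduces it exactly with a Gaussian base, a Lipschitz body and one tail layer.

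**Tameness cannot be dropped.** Let $p(x)\propto(\sin^2x+e^{-x^2})/(1+x^2)$. This density is bounded, positive and analytic, and has all moments of order below one. Suppose $R^{-1}(X)$ were a Lipschitz function of a Gaussian. Gaussian isoperimetry would then bound its hazard rate from below in the upper tail. By (1), for large $x$,
$$p(x)\,x\sqrt{\log x}\ge c\Pr(X>x)\asymp1/x.$$
This fails at large multiples of $\pi$.

## 5 Conclusion

For the targets considered here, one explicit coordinatewise layer is the only non-Lipschitz component a Gaussian generator needs. Dependence between extremes, thin ridges and deep valleys can all be left to a Lipschitz body. Representation does not require knowing the tail weights.

### 5.1 Limitations and Future Work

These are existence results. They give no explicit Lipschitz constants and say nothing about training.

The inverse of the body is generally not Lipschitz. For instance, if $X$ is Gaussian then $R^{-1}(X)$ has tails lighter than any Gaussian.

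Theorems 5 and 6 use auxiliary variables, so the change of variables formula gives only a joint density. We do not know whether Theorem 4 extends to every smooth density model with $\Omega=\mathbb R^d$. Nor do we know whether the condition $\mathbb E\,q(U)^\eta<\infty$ is needed.

## Appendix A. Transport Lemmas

Notation introduced in a proof is local to its appendix.

The existence of a Lipschitz map in the first lemma is a special case of Fathi et al. (2024). We give a short proof that produces an autoregressive one.

**Lemma 8.** *Let $h:\mathbb R^m\to(0,\infty)$ be Lipschitz, with $h\asymp1$ and $\int h\,d\gamma=1$. There is a triangular bi-Lipschitz bijection that pushes $\gamma$ to $h\gamma$. It is a $C^1$ diffeomorphism if $h$ is $C^1$.*

*Proof.* Under $h\gamma$, the conditional density of $x_j$ given $x_1,\dots,x_{j-1}$ is $g_j\phi(x_j)$. Here $g_j$ is a ratio of partial Gaussian averages of $h$, so it is Lipschitz and $g_j\asymp1$. Let $G_j$ be the conditional distribution function and $S_j=\Phi^{-1}(G_j)$. Then $S$ pushes $h\gamma$ to $\gamma$.

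We have $\min(G_j,1-G_j)\asymp\Phi(-|x_j|)$. The function $\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$ and zero at $0$. Hence $\phi(S_j)\asymp\phi(x_j)$, and so $\partial_jS_j\asymp1$.

For $i<j$, write $G_j$ or $1-G_j$ as a tail integral. This gives $|\partial_iG_j|\le C\Phi(-|x_j|)\le C\phi(x_j)$, and so $|\partial_iS_j|\le C$.

Thus $S$ is triangular and Lipschitz, with diagonal slopes bounded below. By back substitution it has a Lipschitz inverse, which is the required map. If $h$ is $C^1$ then so is $S$. ∎

**Lemma 9.** *Let $W(N,\theta)$ be $C^1$ for $N\ge N_0\ge1$ and $\theta$ in a cube or a sphere. Suppose that*
$$c\le\partial_NW\le C,\qquad |W|+|\nabla_\theta W|\le CN.$$
*Let $Z$ be a standard Gaussian vector and $r\ge1$. Wherever the equation*
$$\int_{t^2}^\infty e^{-W(N,\theta)}\,dN=\Pr(|Z|>r)$$
*has a solution $t(r,\theta)>\sqrt{N_0}$, it satisfies $t\le Cr$, $|\partial_rt|\le C$ and $|\nabla_\theta t|\le Cr$.*

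*Proof.* Put $\Lambda(N,\theta)=-\log\int_N^\infty e^{-W}$ and $\Gamma(r)=-\log\Pr(|Z|>r)$.

The bounds on $\partial_NW$ give $\partial_N\Lambda\asymp1$, and $\Lambda(N_0,\cdot)$ is bounded. They also show that the density proportional to $e^{-W}$ on $(N,\infty)$ has mean at most $N+C$. Now $\nabla_\theta\Lambda$ is the average of $\nabla_\theta W$ under this density, so $|\nabla_\theta\Lambda|\le CN$.

We also have $\Gamma\asymp r^2$ and $\Gamma'\le Cr$. So $\Lambda(t^2,\theta)=\Gamma(r)$ implies $t\asymp r$. Implicit differentiation gives the remaining bounds. ∎

**Lemma 10.** *Let $e^{-W}$ be a smooth probability density on $\mathbb R^d$ with*
$$|\nabla W(z)|\le C(1+|z|),\qquad z\cdot\nabla W(z)\ge c|z|^2-C.$$
*Then a Lipschitz $C^1$ diffeomorphism pushes $\gamma$ to $e^{-W}$.*

*Proof.* Let $\chi$ be a smooth radial cutoff, equal to $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. Identifying $\gamma$ with its density, put
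$$w(z)=\chi(z)\gamma(z)+(1-\chi(z))\,a(z/|z|)\,e^{-W(z)}.$$
Choose $a>0$ so that $w$ and $\gamma$ give the same mass to each ray in polar coordinates. By dominated convergence $a$ is $C^1$.

Let $S(r\theta)=t(r,\theta)\theta$ be the monotone rearrangement of $\gamma$ to $w$ along each ray. It is a $C^1$ diffeomorphism and equals the identity near $0$. For large $N$, the conditional density of $N=|z|^2$ given $\theta$ under $w$ satisfies the hypotheses of Lemma 9. Hence $S$ is Lipschitz.

The ratio $h=e^{-W}/w$ is $C^1$ and Lipschitz, with $h\asymp1$. Apply Lemma 8 to $h\circ S$ to obtain a map $B$. Then $S\circ B$ is the required diffeomorphism. ∎

## Appendix B. Algebraic Densities

### B.1 Background

**Lemma 11.** *Given finitely many positive Nash functions on $\mathbb R^d$, we can identify $\mathbb R^d$ smoothly with the interior of a compact manifold with corners $M$ such that:*

1. *each boundary face has a smooth defining function $\rho_j:M\to[0,1/e]$, and the $\rho_j$ that vanish at a point form part of a coordinate system there;*
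2. *each given function is a product of integer powers of the $\rho_j$ and a smooth positive function on $M$;*
3. *Lebesgue measure is such a product times a smooth positive measure on $M$.*

*Proof.* We use two classical results.

The first is the Artin–Mazur theorem (Bochnak et al., 1998, Theorem 8.4.4). It gives a Nash diffeomorphism from $\mathbb R^d$ to a connected component $V_0$ of a nonsingular real algebraic set. Under it, the coordinates $x_i$ and the given functions become polynomials. From the corresponding smooth variety, remove the zeros of the given functions and of $dx_1\wedge\dots\wedge dx_d$. This leaves $V_0$ intact.

The second is resolution of singularities (Hironaka, 1964). It shows that the remaining variety is the complement of a simple normal crossings divisor in a smooth projective variety over $\mathbb R$. The given functions and the volume form have zeros and poles only on this divisor. So locally each is a monomial in the equations of its components times a nonvanishing factor.

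The real points form a compact manifold, in which the divisor is a union of transverse smooth hypersurfaces. Cut along these and let $M$ be the piece containing $V_0$. It is locally an orthant. Faces meeting at a corner come from different components of the divisor, so each face is embedded and has a global defining function. ∎

### B.2 A Norm Adapted to the Target

Let $p$ be as in Definition 2. After adding a constant we may assume $Q\ge1$. Apply Lemma 11 to the following functions:

- $Q$, the $P_k$, and $1+|x|^2$;
- $1+h^2$ and $h+\sqrt{1+h^2}$, for each $h$ among the $x_i$ and the $h_l$.

Put $t_j=\sqrt{-\log\rho_j}\ge1$ and $s=\sqrt Q$. Write $\mathrm{sm}$ for any function that is smooth on all of $M$. Each listed function $P$ satisfies
$$\log P=\sum_jn_j(P)\,t_j^2+\mathrm{sm}.\tag{2}$$

Since $Q\ge1$, we have $n_j(Q)\ge0$. Call face $j$ **light** if $n_j(Q)>0$, and **heavy** otherwise. For light faces, $t_j^2\le C\log(eQ)$. Hence
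$$\varrho=s+\sum_{j\text{ heavy}}t_j$$
tends to infinity as $|x|\to\infty$.

Fix a smooth Riemannian metric $|\cdot|_0$ on $M$. For a tangent vector $v$ in the interior, define
$$\|v\|=|v|_0+\sum_j|dt_j(v)|+|ds(v)|.$$

Take $h$ among the $x_i$ and $h_l$. By (2), $\operatorname{arsinh}h=\sum_jn_jt_j^2+\mathrm{sm}$ for some integers $n_j$. The difference $|\operatorname{arsinh}h|-\frac12\log(1+h^2)$ is bounded. Approaching a point that lies on face $j$ only, we find $n_j(1+h^2)=2|n_j|$. Therefore $\sum_j|n_j|t_j^2\le|\operatorname{arsinh}h|+C$, which gives
$$|d(\operatorname{arsinh}h)(v)|\le C(1+|\operatorname{arsinh}h|)^{1/2}\|v\|.$$
Combining this with (1) and the assumption on $b_l$,
$$|DR^{-1}(x)\,v|\le C\|v\|,\qquad |d(\log b_l(h_l))(v)|\le C\|v\|.\tag{3}$$

Let $m$ be a smooth positive measure on $M$ divided by $\prod_j\rho_j$. Then $p\,dx=e^{-U}m$, where
$$U=s^2+\sum_ja_jt_j^2+U_0,\qquad |U_0|\le C,\qquad |dU_0(v)|\le C\|v\|.\tag{4}$$
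Near a point lying on a single heavy face $j$, the function $s$ is bounded. Since $p$ is integrable, $a_j>0$ for every heavy face.

### B.3 A Dilating Vector Field

For small $\epsilon$, the differentials of those $\rho_i$ that are at most $\epsilon$ are linearly independent at each point. A partition of unity therefore gives smooth vector fields $V_j$ on $M$ with $V_j\rho_i=\delta_{ij}$ on $\{\rho_i\le\epsilon\}$.

Let $\zeta$ be a smooth convex function with $\zeta(u)=0$ for $u\le u_0$ and $\zeta(u)=u-u_0-1$ for $u\ge u_0+2$. Thus $0\le\zeta'\le1$. Take $u_0\ge2$ with $e^{-(u_0-1)^2}\le\epsilon$. Define
$$\psi_j=2t_j\zeta(t_j)\rho_j,\qquad E_j=-\psi_jV_j.$$
As a function of $t_j$, $\psi_j$ has bounded derivatives of all orders. Let $E_H$ and $E_L$ be the sums of the $E_j$ over heavy and light faces respectively. By (2),
$$E_j\log P=2t_j\zeta(t_j)\,\big(n_j(P)+\rho_j\,\mathrm{sm}\big),\tag{5}$$
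where the smooth function does not depend on $u_0$. Increase $u_0$ so that two conditions hold:

- $|E_H\log Q|\le1$;
- whenever $n_j(P)>0$, the bracket in (5) is at least $1/2$ on $\{t_j\ge u_0\}$.

Put $D=E_L\log Q$. Choose $s_0\ge e$ such that $D\asymp\log Q$ on $\{s\ge s_0\}$. If there are no light faces, choose it so that this set is empty. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $(-\infty,s_0]$ and to $1$ on $[s_0+1,\infty)$. Define
$$\beta=\frac{2\zeta(s-s_0)/s-\chi(s)E_H\log Q}{D},\qquad E=E_H+\beta E_L,$$
with $\beta=0$ for $s\le s_0$. By construction,
$$\begin{aligned}
Et_j&=\zeta(t_j)&&\text{for heavy }j,\text{ where }t_j\ge u_0-1,\\
Et_j&=\beta\zeta(t_j)&&\text{for light }j,\text{ where }t_j\ge u_0-1,\\
Es&=\zeta(s-s_0)&&\text{where }s\ge s_0+1.
\end{aligned}\tag{6}$$

Call $t_j$ **active** if it exceeds $u_0-\frac12$, and call $s$ active if it exceeds $s_0+\frac32$. The right sides of (6) vanish near these thresholds, so activity is constant along trajectories. An inactive coordinate is a smooth function on a compact part of $M$, so its differential is bounded by $C|\cdot|_0$.

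Since $\beta$ and $|E|_0$ are bounded, it follows that $\|E\|\le C\varrho$. So the flow $\mathrm{Fl}_\tau$ of $E$ exists for all time. From (4) and (6),
$$|dU(v)|\le C\varrho\|v\|,\qquad EU\ge c\varrho^2-C.\tag{7}$$
In the second bound, the light faces contribute only $O(\log(eQ))$, and $U_0$ contributes $O(\varrho)$.

**Growth of the flow.** We claim that
$$\|D\mathrm{Fl}_\tau\,v\|\le Ce^\tau\|v\|\qquad(\tau\ge0).\tag{8}$$

Carry $v$ along a trajectory. Let $y_1$ be the sum of $|dt_j(v)|$ over active heavy faces, plus $|ds(v)|$ if $s$ is active. Let $y_2$ be $|v|_0$ plus the sum of $|dt_j(v)|$ over active light faces. Then $\|v\|\asymp y_1+y_2$. By (6) and $\zeta'\le1$, we have $y_1(\tau)\le e^\tau y_1(0)$.

To bound $y_2$, put
$$\psi=\sum_{j\text{ heavy}}\psi_j,\qquad \omega=\frac{\zeta(s-s_0)}{s\log s},$$
with $\omega=0$ for $s\le s_0$. Both are bounded. By (5), $E_H\log Q=\sum_{j\text{ heavy}}\psi_j\,\mathrm{sm}$. So on $\{s\ge s_0\}$:

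- the numerator of $\beta$ is at most $C(\psi+\omega\log Q)$ in absolute value;
- its derivative along $v$ is at most $C(y_1+\psi y_2)$;
- $|dD(v)|\le C\sqrt{\log Q}\,\|v\|$.

Hence
$$|\beta|\le C(\psi+\omega),\qquad \sqrt{\log(eQ)}\,|d\beta(v)|\le Cy_1+C(\psi+\omega)y_2.$$

For an active light face, (6) shows that $|dt_j(v)|$ changes at rate at most $|\beta||dt_j(v)|+\zeta(t_j)|d\beta(v)|$. Here $\zeta(t_j)\le C\sqrt{\log(eQ)}$. The norm $|v|_0$ changes at rate at most
$$|\nabla_vE|_0\le C\big(y_1+\psi y_2+|\beta|y_2+|d\beta(v)|\big).$$
Together these give $y_2'\le Cy_1+C(\psi+\omega)y_2$ almost everywhere.

For an active heavy face $\psi_j=-E\rho_j$, and for an inactive one $\psi_j=0$. So $\int\psi\,d\tau\le C$. If $s$ is inactive then $\omega=0$. If it is active then $\omega=E\log\log s$, with $E\log s\le1$ and $\log s\ge1$. So $\int_{\tau'}^\tau\omega\le\log(1+\tau-\tau')$. Gronwall's inequality now gives
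$$y_2(\tau)\le C(1+\tau)^Cy_2(0)+Cy_1(0)\int_0^\tau(1+\tau-\tau')^Ce^{\tau'}d\tau'\le Ce^\tau\|v(0)\|.$$
This proves (8).

**The field points outwards.** Let $F=\log(1+|x|^2)$. It tends to infinity at every face, so all its coefficients in (2) are positive. By (5), $E_jF\ge t_j\zeta(t_j)$.

If $s$ is large enough then $\beta>0$ and $E_LF>0$, so $EF>0$. Where $s$ is bounded, $\beta E_LF$ is bounded while $E_HF\to\infty$ as $|x|\to\infty$. Hence $EF>0$ for all $|x|\ge x_0$, for some $x_0$.

**Divergence.** Cover $M$ by finitely many relatively compact corner charts. In each, replace the boundary coordinates $\rho_j$ by $t_j$. In the new coordinates the Euclidean norm is at most $C\|\cdot\|$, and every $\mathrm{sm}$ function has bounded derivatives of all orders. The measure $m$ has density $\prod t_j$ times a positive $\mathrm{sm}$ function.

Thus $\operatorname{div}_mE_j$ equals $\zeta'(t_j)+\zeta(t_j)/t_j$, plus terms that are bounded together with their derivatives. The functions $\zeta(s-s_0)/s$ and $\chi(s)$ have bounded derivatives as functions of $\log Q$. By (2) and (5), $\beta$, the coefficients of $E_L$, and their derivatives up to order two are therefore bounded by powers of $\log(eQ)$.

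Consequently $\Delta=\operatorname{div}_mE=\operatorname{div}_mE_H+\beta\operatorname{div}_mE_L+E_L\beta$ satisfies
$$|\Delta|\le C\varrho,\qquad |d\Delta(v)|\le C\varrho\|v\|.\tag{9}$$

### B.4 Proof of Theorem 4

Replace $E$ by the radial field $x\cdot\nabla$ on $\{|x|\le x_0\}$, and by a smooth convex combination of the two fields on $\{x_0\le|x|\le2x_0\}$. Then $|x|$ increases strictly along every nonzero trajectory, and every trajectory tends to $0$ as $\tau\to-\infty$. The bounds (7) and (9) still hold, and (8) holds for starting points with $|x|>2x_0$.

Define $A(z)=\mathrm{Fl}_\tau(e^{-\tau}z)$. This does not depend on $\tau$ once $\tau$ is large. It is a diffeomorphism of $\mathbb R^d$, and
$$A(e^\tau z)=\mathrm{Fl}_\tau(A(z)).$$
Differentiate this identity on a fixed large sphere and use (8). We obtain
$$\|DA(z)\,w\|\le C|w|\qquad\text{for all }z,w.\tag{10}$$

At each point in the image of that sphere, either $s-s_0$ or some heavy $t_j$ exceeds $u_0+2$. By (6), that coordinate then grows like $e^\tau$. Together with (10), this gives $\varrho(A(z))\asymp1+|z|$.

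Let $J$ be the Lebesgue density of the pullback of $m$ under $A$. Then $z\cdot\nabla\log J=\Delta\circ A-d$, and so
$$\nabla\log J(z)=\int_0^1\big(\nabla(\Delta\circ A)\big)(uz)\,du.$$
By (9) and (10), both $z\cdot\nabla\log J$ and $|\nabla\log J|$ are $O(1+|z|)$.

The pullback of $p$ under $A$ is $e^{-W}$, where $W=U\circ A-\log J$. We have $z\cdot\nabla(U\circ A)=(EU)\circ A$. So by (7) and (10), $W$ satisfies the hypotheses of Lemma 10. Let $S$ be the diffeomorphism from that lemma, and put
$$T=R^{-1}\circ A\circ S.$$
This map is Lipschitz by (3) and (10), and $R\circ T$ pushes $\gamma$ to $p$. ∎

## Appendix C. Charts with Controlled Jacobians

**Lemma 12.** *Let $K>0$. Let $S_N\subset[0,1]^k$ be a definable family of sets indexed by real $N\ge1$, and let $g_N:S_N\to\mathbb R^l$ be a uniformly bounded definable family of maps. There are $N_0$ and finitely many definable $C^2$ maps $\psi_i(N,\theta)$ on $(N_0,\infty)\times(0,1)^k$ such that:*

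1. *for each $N$, the $\psi_i(N,\cdot)$ are diffeomorphisms onto disjoint open subsets of $S_N$;*
2. *the rest of $S_N$ has volume at most $Ce^{-KN}$;*
3. *the functions $g_N\circ\psi_i$ and $N^{-1}\log|\det D_\theta\psi_i|$ are $C^1$ in $(N,\theta)$ and bounded, with bounded $\theta$-gradients.*

*Proof.* We use induction on $k$. The case $k=0$ follows from monotonicity. For $k\ge1$, write points as $(s,t)\in[0,1]^{k-1}\times[0,1]$ and put $\delta=e^{-KN}$. Append $t$ to the components of $g$.

**The last coordinate.** Take a cell decomposition in $(N,s,t)$ on whose open cells $g$ is $C^2$. For large $N$ the other cells have null fibres. Let $m=\max_j|\partial_tg_j|\ge1$. Refine the decomposition so that on each open cell:

- a single index $j$ attains this maximum;
- either $m\ge1/\delta$ throughout, or $m<1/\delta$ throughout;
- $\partial_t(1/m)$ stays in one of $[-N,N]$, $(N,\infty)$ and $(-\infty,-N)$.

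Fix such a cell, with fibres $a(N,s)<t<b(N,s)$. The function $g_j$ is bounded and monotone on each fibre. So if $m\ge1/\delta$ then $b-a\le C\delta$, and we discard the cell. Otherwise define a new coordinate $\xi$, in the three cases respectively, by
$$\xi=\pm g_j,\qquad \xi=\frac{\log(\delta+N(t-a))}N,\qquad \xi=-\frac{\log(\delta+N(b-t))}N.$$
In the first case the sign is chosen to make $\xi$ increasing. In the second case $1/m\ge\delta+N(t-a)$, and the third case is symmetric. So in all cases $\xi$ is bounded and
$$1\le m\le\partial_t\xi\le1/\delta,\qquad |\partial_t(1/\partial_t\xi)|\le N.$$
Regarding $t$ as a function of $\xi$, this says
$$\max_i|\partial_\xi g_i|\le1,\qquad \delta\le\partial_\xi t\le1,\qquad |\partial_\xi\log\partial_\xi t|\le N.\tag{11}$$

Let $(\alpha,\beta)$ be the range of $\xi$ on a fibre. Discard the negligible set of $(N,s)$ near which $\alpha$ or $\beta$ is not $C^2$. Discard the fibres with $\beta-\alpha\le3\delta$. On the remaining fibres, keep only $[\alpha+\delta,\beta-\delta]$. By (11), we lose volume at most $3\delta$.

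Rescale the remaining interval affinely to $v\in[0,1]$, and write $t=\tau(N,s,v)$. Then $\delta^2\le\partial_v\tau\le C$. By (11), the map
$$G(N,s,v)=\big(g_N(s,\tau),\ N^{-1}\log\partial_v\tau\big)$$
is bounded, with $|\partial_vG|\le C$. It is $C^1$ up to and including $v=0$ and $v=1$.

**The other coordinates.** Fix $(N,s)$ and a component $G_j$. The set $\{\nabla_sG_j(N,s,v):v\in[0,1]\}$ is compact. Choose from it a basis of its span with maximal volume. By Cramer's rule, every element of the set is a combination of this basis with coefficients in $[-1,1]$. Definable choice therefore gives functions $v_{j\ell}(N,s)\in[0,1]$, for $\ell\le k-1$, such that the gradients at the points $v_{j\ell}$ have this spanning property.

Apply the induction hypothesis to the set of remaining $s$, with the bounded functions $v_{j\ell}$ and $G_j(N,s,v_{j\ell}(N,s))$. Let $s=\psi'(N,\theta')$ be one of the resulting charts. The chain rule gives
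$$(D_{\theta'}\psi')^\top\nabla_sG_j\big|_{v=v_{j\ell}}=\nabla_{\theta'}\big[G_j(N,\psi',v_{j\ell}\circ\psi')\big]-\partial_vG_j\,\nabla_{\theta'}(v_{j\ell}\circ\psi').$$
The right side is bounded. By the spanning property, $(D_{\theta'}\psi')^\top\nabla_sG_j$ is bounded for every $v$.

Take $\psi(N,\theta',v)=(\psi',\tau(N,\psi',v))$. Its log-determinant is $\log|\det D_{\theta'}\psi'|+\log\partial_v\tau$, so statement 3 holds. Statement 1 holds by construction. There are finitely many cells, and each loses volume $O(\delta)$, which gives statement 2. ∎

Derivatives in $N$ are then controlled automatically.

**Lemma 13.** *Let $G$ be a bounded definable $C^1$ function on $(N_0,\infty)\times(0,1)^k$ with bounded $\theta$-gradient. Then $\sup_\theta|N\partial_NG|\to0$ as $N\to\infty$.*

*Proof.* Let $u(N)$ be a bounded definable function. By monotonicity $Nu'(N)$ has a limit in $[-\infty,\infty]$, and boundedness of $u$ forces this limit to be $0$.

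Suppose the lemma fails. Then there are $\epsilon>0$ and a definable curve $\theta(N)$ along which $|N\partial_NG|\ge\epsilon$ for all large $N$. But
$$N\partial_NG=N\frac{d}{dN}\big[G(N,\theta(N))\big]-\nabla_\theta G\cdot N\theta'(N)\to0,$$
a contradiction. ∎

## Appendix D. Tame Models

### D.1 Proof of Theorem 5

Statement 3 implies statement 2, which implies statement 1 by Theorem 1. So assume that $Y=f(U)$ is sub-Gaussian.

We may also assume that $U$ is sub-Gaussian. For a density model this already holds. Otherwise, replace $U$ by $R^{-1}(U)$ and $f$ by $f\circ R$, using any tail layer on $\mathbb R^k$. The new density is definable, positive and locally Lipschitz. By (1), its value at $R^{-1}(U)$ is at most $Cq(U)(1+|U|)^{2k}$. So by Cauchy–Schwarz, Definition 3 still holds with a smaller $\eta$.

Finally, append the coordinates of $u$ to $f(u)$, so that $|u|\le|f(u)|$.

**Step 1: a regularity radius.** Let $\Omega_0\subset\Omega$ be a definable open set of full measure on which $q$ and $f$ are $C^2$. On $\Omega_0$, let $H$ be the maximum of $e^{|f|^2}$, $q$, $1/q$, and the absolute values of all first and second partial derivatives of $q$ and $f$. Elsewhere put $H=\infty$. Define
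$$\rho(u)=\inf_{u'}\big\{1/H(u')+|u-u'|_\infty\big\}.$$
This function is definable and $1$-Lipschitz. It is positive exactly on $\Omega_0$, and $H\le1/\rho$. The sets $\{\rho\ge t\}$ with $t>0$ are compact. We claim that
$$\Pr(\rho(U)<t)\le Ct^c.\tag{12}$$

Take $t$ small, and put $s=t^{1/6}$ and $L=\sqrt{\log(1/s)}$. Let $A_0\subset\Omega_0$ be the set where $e^{|f|^2}$, $q$ and $1/q$ are all below $1/s$. It lies in $[-L,L]^k$. The event $\{q(U)\le s,\ |U|\le L\}$ has probability at most $s(2L)^k$. With Markov's inequality this gives $\Pr(U\notin A_0)\le Cs^c$.

Let $g$ be $q$ or a component of $f$, so that $|g|\le1/s$ on $A_0$. A line in direction $e_i$ meets $A_0\cap\{|\partial_ig|\ge s^{-3}\}$ in a bounded number of intervals. Each has length at most $2s^2$. So this set has volume at most $Cs^2L^{k-1}$. Remove all such sets.

On what remains, apply the same argument to the first derivatives. This removes the points where a second derivative has absolute value at least $s^{-6}$, at a cost in volume of $Cs^3L^{k-1}$. On the resulting set $A$ we have $H<1/t$.

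Now erode $A$ by $t$ in each coordinate direction in turn. By uniform finiteness, this removes volume at most $CtL^{k-1}$. Each surviving point $u$ satisfies $u+[-t,t]^k\subset A$, and so $\rho(u)\ge t$. Since $q<1/s$ on $A_0$, the sets removed from $A_0$ have total probability at most $CsL^{k-1}$. This proves (12).

**Step 2: slices.** We use the regularization of Lasry and Lions (1986), which preserves definability. For $N\in\mathbb R$ and $a=e^{-N}/5$, let
$$\rho_N(u)=\sup_v\inf_w\Big\{\rho(w)+\frac{|v-w|^2}{2a}-\frac{|u-v|^2}{a}\Big\}.$$
Then $\rho_N$ is $1$-Lipschitz, $|\rho_N-\rho|\le a/2$, and $\nabla\rho_N$ is $(2/a)$-Lipschitz.

Let $\chi$ be a nondecreasing piecewise polynomial $C^2$ function, equal to $0$ below $1.1$ and to $1$ above $1.9$. Put $\chi_N=\chi(e^N\rho_N)$. Then $\chi_N=0$ where $\rho\le e^{-N}$, and $\chi_N=1$ where $\rho\ge2e^{-N}$. Hence
$$w_N=q\,(\chi_{N+1}-\chi_N)\ge0,\qquad \int_{\mathbb R}w_N\,dN=q\ \text{ on }\Omega_0.$$

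The support of $w_N$ lies in $\{|N+\log\rho|\le1\}$. For $N\ge2$ it also lies in $[-N,N]^k$, and
$$w_N\le Ce^N,\qquad |\nabla w_N|+\operatorname{Lip}(\nabla w_N)\le Ce^{3N},\qquad \int w_N\,du\le Ce^{-cN}.\tag{13}$$
The last bound follows from (12).

**Step 3: charts.** Put $K=6k+9$. Rescale $[-N,N]^k$ to the unit cube. Apply Lemma 12, with exponent $K+2$, to the sets $\{w_N>e^{-(K+1)N}\}$ and the bounded functions $f/\sqrt N$ and $N^{-1}\log w_N$. Undoing the rescaling gives charts $\varphi_i(N,\theta)$. The $w_N$-mass that they miss is at most $Ce^{-KN}$.

Define $W_i$ by
$$e^{-W_i}=w_N(\varphi_i)\,|\det D_\theta\varphi_i|.$$
Then $|W_i|+|\nabla_\theta W_i|\le CN$. The gradient bound and (13) give
$$cN^{-k}e^{-W_i(N,\theta)}\le\int_{(0,1)^k}e^{-W_i(N,\cdot)}\le Ce^{-cN}.$$
So $W_i\ge cN$ for large $N$.

Next we make the weight very small on the boundary of each chart. Let $\sigma$ be the logistic function and $M=4KN$. In each coordinate, precompose $\varphi_i$ with the increasing bijection of $[0,1]$ whose derivative is proportional to
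$$\sigma\big(M(x-\tfrac14)\big)-\sigma\big(M(x-\tfrac34)\big).$$
This bijection is definable. Its derivative is bounded, is at least $c$ at $x=1/2$, and is at most $Ce^{-KN}$ at the endpoints. The logarithm of the derivative is $M$-Lipschitz. So the bounds above still hold for the new charts, for which we keep the same notation.

Apply Lemma 13 to $W_i/N$ and to the components of $f\circ\varphi_i/\sqrt N$. For $N\ge N_0$, with $N_0$ large, we obtain
$$\begin{gathered}
W_i\asymp N,\qquad \partial_NW_i\asymp1,\qquad |\nabla_\theta W_i|\le CN,\\
|\partial_N(f\circ\varphi_i)|\le C/\sqrt N,\qquad |D_\theta(f\circ\varphi_i)|\le C\sqrt N.
\end{gathered}\tag{14}$$
The second line also bounds $\varphi_i$ itself, since $f$ includes the coordinates of $u$. All these functions extend continuously to $\theta\in[0,1]^k$, and
$$W_i\ge KN\qquad\text{for }\theta\in\partial[0,1]^k.\tag{15}$$

**Step 4: generating the charts from a Gaussian.** Let
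$$\mathcal U=\{(u,\varepsilon):\varepsilon>0,\ u+[-\varepsilon,\varepsilon]^k\subset\Omega\}.$$
This set is open and connected. Fix a point $o\in\mathcal U$. We construct a Lipschitz map $P=(\varphi,\varepsilon):\mathbb R^{k+1}\to\mathcal U$.

For $t\ge t_0=\sqrt{N_0}$, put $P_i(t,\theta)=(\varphi_i(t^2,\theta),e^{-6t^2})$. Extend $P_i$ to $0\le t\le t_0$ as a Lipschitz map into $\mathcal U$ that equals $o$ for $t\le1$. To do this, first contract the cube to its centre and then follow a polygonal path to $o$.

On the half-space $\{z_{k+1}>0\}$, use the coordinates $r=|z|$ and $\theta'=(z_1,\dots,z_k)/z_{k+1}$. Assign to chart $i$ the cone on which $\theta=\theta'-4ie_1$ lies in $[-1,2]^k$. These cones are disjoint. Under $\gamma$, the radius $r$ is independent of the direction, and on cone $i$ the variable $\theta$ has a smooth positive sub-probability density $a_i$.

For $\theta\in[0,1]^k$, define $t_i(r,\theta)\ge t_0$ by
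$$\int_{t_i^2}^\infty e^{-W_i(N,\theta)}\,dN=a_i(\theta)\Pr(|Z|>r),\tag{16}$$
where $Z\sim\mathcal N(0,I_{k+1})$. If there is no solution, put $t_i=t_0$. We take $N_0$ large enough that $t_i=t_0$ for $r\le2$.

Let $\bar\theta$ be the point of $[0,1]^k$ nearest to $\theta$. On cone $i$, put
$$t(z)=\min\{1,(r-1)_+\}\,\big(1-|\theta-\bar\theta|_\infty\big)\,t_i(r,\bar\theta),\qquad P(z)=P_i(t(z),\bar\theta).$$
Elsewhere on $\{z_{k+1}\ge0\}$, put $P=o$. On $\{z_{k+1}<0\}$, put $P(z)=\pi(-z_{k+1})$. Here $\pi$ is an eventually constant Lipschitz path in $\mathcal U$ starting at $o$, to be chosen in Step 5. Outside the cones, set $t=0$.

Lemma 9, applied to $W_i+\log a_i$, gives $t\le Cr$ and $|dt|\le C(|dr|+r|d\theta|)$. By (14),
$$|dP|\le C(|dt|+t|d\theta|)\le C|dz|$$
on the cones. Since $P$ is continuous, it is Lipschitz. The same calculation bounds the derivative of $f\circ\varphi$ on $\{t>t_0\}$.

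Now add noise. For $g\in\mathbb R^k$, define
$$F_0(z,g)=\varphi(z)+\varepsilon(z)\tanh g\in\Omega,$$
with $\tanh$ applied coordinatewise. This map is Lipschitz.

The map $f\circ F_0$ is also Lipschitz. It is locally Lipschitz, so it suffices to bound its derivative almost everywhere. On $\{t\le t_0\}$, the values of $F_0$ lie in a compact subset of $\Omega$, which gives the bound there. On $\{t>t_0\}$, put $N=t^2$ and write
$$D(f\circ F_0)=D(f\circ\varphi)+\big[Df(F_0)-Df(\varphi)\big]D\varphi+Df(F_0)\,D(\varepsilon\tanh g).$$
We have $H\le e^{N+2}$ on $\varphi+[-\varepsilon,\varepsilon]^k$. So the last two terms are at most $C\sqrt N\,e^{-5N}$, and the first is bounded.

**Step 5: the density ratio.** Let $\nu=\nu_0+\nu_1$ be the density of $F_0$ under $\gamma$, split according to $\{t\le t_0\}$ and $\{t>t_0\}$. The density of $\tanh g$ is smooth on $\mathbb R^k$, positive on $(-1,1)^k$ and zero elsewhere. Hence $\nu_0$ is smooth, with compact support in $\Omega$.

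Let $\kappa_N$ be the density of $e^{-6N}\tanh g$. Consider the part of cone $i$ where $\theta\in[0,1]^k$ and $t>t_0$. By (16), the pair $(t^2,\theta)$ has density exactly $e^{-W_i}$ there. So $\nu_1$ differs from
$$\int_{N_0}^\infty w_N*\kappa_N\,dN$$
only through two error measures, each smoothed at level $N$ by $\kappa_N$:

- the mass missed by the charts;
- the mass of the parts of the cones with $\theta\notin[0,1]^k$.

Each error measure has mass at most $Ce^{-KN}$ above level $N$. For the second this follows from (15) and (16), because there $t\le t_i(r,\bar\theta)$ with $\bar\theta\in\partial[0,1]^k$.

Every contribution at level $N$ is supported in $\{|N+\log\rho|\le2\}$. So $\nu_1$ vanishes outside $\Omega_0$ and is smooth on $\Omega_0$. At a point where $n=-\log\rho>N_0+2$, only levels with $|N-n|\le2$ contribute.

By (13), $w_N*\kappa_N-w_N$ and its gradient are $O(e^{-3N})$. The smoothed error measures and their gradients are $O(e^{-Kn+6(k+1)n})=O(e^{-3n})$. Using compactness for the remaining points, we get
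$$|\nu_1-q|+|\nabla(\nu_1-q)|\le C\rho^3\qquad\text{on }\Omega_0.$$

Let $h_1=(\nu_1-q)/q$. Since $H\le1/\rho$, we have $|h_1|\le C\rho^2$ and $|\nabla h_1|\le C$ on $\Omega_0$. Extended by zero, $h_1$ is therefore Lipschitz on $\mathbb R^k$. So is $\nu_0/q$, because $q$ is positive and locally Lipschitz on $\Omega$. Hence
$$h=1+h_1+\nu_0/q$$
is bounded and Lipschitz on $\mathbb R^k$, and $\nu=hq$ almost everywhere.

The function $h_1$ does not depend on the path $\pi$. Choose $\delta>0$ such that $|h_1|\le1/2$ on $\{\rho<\delta\}$. Cover the compact set $\{\rho\ge\delta\}$ by finitely many open cubes $u+(-\varepsilon,\varepsilon)^k$ with $(u,\varepsilon)\in\mathcal U$. Let $\pi$ pause at each of these points of $\mathcal U$. Then $h\ge\nu_0/q>0$ on $\{\rho\ge\delta\}$, and so $h\asymp1$.

**Step 6: exact correction.** The probability measure $(h\circ F_0)^{-1}\gamma$ is pushed by $F_0$ to $\nu/h=q$. By Lemma 8, it is the image of $\gamma$ under a triangular bi-Lipschitz bijection $B$ of $\mathbb R^{2k+1}$. Therefore $F=f\circ F_0\circ B$ is Lipschitz. After dropping the appended coordinates, $F(Z)$ has the law of $Y$.

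For a density model, $F=F_0\circ B$. The map $(z,g)\mapsto(z,F_0(z,g))$ is injective and Lipschitz, and composing it with $B$ proves the last assertion. ∎

### D.2 Proof of Theorem 6

The vector $Y=R^{-1}(X)$ is a tame model of order $k$. By (1), it is sub-Gaussian exactly when $X$ has a finite moment of some positive order. If $X$ is a density model then so is $Y$, by the change of variables at the start of Section D.1. Now apply Theorem 5. ∎

### D.3 Proof of Corollary 7

Take $F$ from Theorem 6. Interpolate it linearly on standard triangulations of larger and larger cubes, with mesh tending to zero, and clip the input to the cube. The resulting maps $F_n$ converge pointwise to $F$ and have uniformly bounded Lipschitz constants. Each is continuous and piecewise affine with finitely many pieces, so it is a finite ReLU network (Arora et al., 2018).

Consider the coupling layers $(z,z')\mapsto(z,F_n(z)+\delta z')$ for $0<\delta\le1$. Their Lipschitz constants are uniformly bounded. Let $Z'\sim\mathcal N(0,I_d)$ be independent of $Z$.

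As $n\to\infty$, the law of $F_n(Z)+\delta Z'$ converges in total variation to that of $F(Z)+\delta Z'$. As $\delta\to0$, the latter converges in total variation to the law of $F(Z)$, because $F(Z)$ has a density. The bijection $R$ preserves total variation distance. ∎

## References

- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 2024.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 1987.
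- T. Hickling and D. Prangle. Flexible tails for normalizing flows. arXiv:2406.16971, 2024.
- H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.*, 1964.
- C.-W. Huang, L. Dinh and A. Courville. Augmented normalizing flows. arXiv:2002.07101, 2020.
- M. Iske and C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- P. Jaini, I. Kobyzev, Y. Yu and M. Brubaker. Tails of Lipschitz triangular flows. *ICML*, 2020.
- L. Johnson and C. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *Ann. Statist.*, 2012.
- N. Lafon, P. Naveau and R. Fablet. A VAE approach to sample multivariate extremes. arXiv:2306.10987, 2023.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
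- F. Liang, M. Mahoney and L. Hodgkinson. Fat-tailed variational inference with anisotropic tail adaptive flows. *ICML*, 2022.
- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.
- J. Pachebat. Tail annealing for heavy-tailed flow matching. arXiv:2605.20068, 2026.
- J. Pila and A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 2006.
- A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.
- A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
- E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
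- A. Valette and G. Valette. Poincaré inequality on subanalytic sets. *J. Geom. Anal.*, 2021.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- M. Wiese, R. Knobloch and R. Korn. Copula & marginal flows: disentangling the marginal from its joint. arXiv:1907.03361, 2019.
- Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 1987.
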